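\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pen}{Pen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hT}{\widehat{\Theta}}

\title{One Observation per Precision Matrix: Oracle Risk and Pattern Recovery in Time-Varying Clustered Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

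\begin{abstract}
We observe $n$ elliptical vectors in $\R^p$, each with its own precision matrix, defined up to scale. The matrices have condition number at most $\kappa$. They share an unknown partition of their nonzero entries, diagonal included, into $K$ clusters whose entries agree up to fixed signs. The $K$ cluster values may change arbitrarily at every step and may depend on the past. We assume that their trajectories are separated from each other and from zero by $\beta$ in root mean square. We construct a polynomial-time estimator of all $n$ matrices whose average squared Frobenius risk is at most $(\kappa/\beta)^C K$ once $n\geq(\kappa/\beta)^C\log p$, where $C$ is an absolute constant. For fixed $\kappa$ and $\beta$, this is the order of the risk when the clusters are known. If every cluster has at least $s$ entries, we recover the graph and the clusters exactly with probability at least $1-p^{-2}-(\kappa/\beta)^CK/s$. No smoothness, stationarity, moment or irrepresentability condition is used. Lower bounds show that the orders $K$ and $\log p$ are optimal, and that clusters of size of order $1/\beta$ can leave the graph unidentifiable.
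\end{abstract}

\section{Introduction}
The zeros of a Gaussian precision matrix mark the pairs of variables that are conditionally independent. A colored graphical model adds equalities: the entries are divided into clusters, and each cluster carries one parameter \cite{HL}. Graphical SLOPE estimates such clusters from data. Hejn\'y et al.\ \cite{source} derive its limit law for the Gaussian loss (GSLOPE) and the $t$-loss (TSLOPE), when the dimension is fixed and the observations are i.i.d.

The financial application in \cite{source} points to a harder problem. Dependence between returns changes over time. The authors therefore estimate one precision matrix per year and group the edges whose yearly values move together. The clustering is treated as stable, while the values are not. This procedure needs windows in which the matrix is nearly constant and which are long enough to estimate it. We ask what is possible when the windows have \emph{length one}.

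Pooling the observations does not solve this problem, since the pooled precision matrix can miss every true edge and contain only false ones (Example~\ref{ex:pool}). If the clusters were known, a single observation would be informative, because a large cluster supplies the replication that time no longer provides. But clusters are defined by the trajectories of their entries, and an individual entry is observed only indirectly, with noise of order one at each time. It thus appears that the clusters are needed to estimate the trajectories, and the trajectories to find the clusters.

We show that both can be found from order $\log p$ observations. Our standing assumptions are that the condition numbers are at most $\kappa$, that all nonzero entries, including the diagonal, fall into $K$ clusters, and that the cluster trajectories are $\beta$-separated in root mean square. There are three main results.

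First, a polynomial-time estimator of the whole sequence of matrices has average squared Frobenius risk at most $(\kappa/\beta)^CK$ when $n\geq(\kappa/\beta)^C\log p$. The risk does not depend on $p$, the sample size does not depend on $K$, and the estimator does not need to know $K$. The cluster values may jump, cross, vanish or change sign at every step, and the tails may be arbitrarily heavy.

Second, if each cluster has many more than $(\kappa/\beta)^CK$ entries, an additional linear program recovers the graph and all clusters exactly. Refitting then gives the estimator of an oracle who knows the clustering. It also gives the SLOPE pattern of each individual matrix whose values are sufficiently separated.

Third, we prove lower bounds. The risk can be of order $K$ even with known clusters, and exact recovery needs order $\beta^{-2}\log p$ observations. Moreover, two models with different graphs can generate the same distribution when their smallest clusters have size of order $1/\beta$. For fixed $K$ and $\kappa$, the required values of both the cluster size and $n/\log p$ are therefore polynomial in $1/\beta$. We do not determine the exponents.

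\subsection{Organization of the paper}
Earlier work is discussed in Section~\ref{sec:related}. Section~\ref{sec:theory} defines the model and the estimators. It states the risk bound (Theorem~\ref{thm:risk}), the recovery result (Theorem~\ref{thm:exact}), a version for approximate clusters (Proposition~\ref{prop:approx}) and the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{sec:appendix}.

\section{Related literature}\label{sec:related}
Theory for recovering clusters in a precision matrix has concentrated on one matrix observed repeatedly. The fixed-dimensional case is treated in \cite{source}. High-dimensional guarantees for atomic norms, under irrepresentability conditions, are given in \cite{GKNW}. Heavy tails are commonly handled by a $t$-likelihood \cite{FD} or by normalizing each observation to unit length; see \cite{Feng} for a recent account. These devices remove a random scalar factor but keep the shape matrix fixed. We use the second one.

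Methods for changing precision matrices usually obtain replication from time. They assume smooth variation \cite{ZLW}, penalize temporal change \cite{PS}, allow a few jumps \cite{KX}, or use several samples from each population \cite{DWW}. The closest result of this kind is due to Tran, Abramenko and Jung \cite{TAJ}. They allow arbitrary matrices on different blocks of observations and, as we do, measure edge strength in mean square over time. Their blocks must be longer than three times the maximal degree, and their method is an exhaustive search. Other work treats finitely many regimes \cite{AHHK}, or pools data from random perturbations of a common matrix under a condition that controls the bias of pooling \cite{ZZH}.

Estimation from a single observation is classical when the parametric structure is known \cite{MM}. Dagan et al.\ \cite{DDDK} obtain a Frobenius error of order $\sqrt K$, up to logarithms, for Ising interactions in a known $K$-dimensional space. Unknown groups with unrestricted time profiles appear in the panel model of Bonhomme and Manresa \cite{BM}, whose separation condition and oracle property are the direct analogues of ours. There, each profile is the mean of an observed series. Here, $p^2$ profiles are seen through a matrix inverse and only $p$ series. To our knowledge, no earlier result recovers an unknown clustering, or estimates the individual matrices, when the cluster values change freely at every observation.

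Several ingredients of our method are known. The semidefinite part of the penalty is the convex factorization norm of Bach, Mairal and Ponce \cite{BMP}. It is dual to the sparse PCA relaxation of \cite{dAsp}, and controlling that relaxation by entrywise bounds is standard \cite{BR}. The other part is the $\ell_1/\ell_\infty$ norm, used for graphical models in \cite{HS}. Repeating a convex fit to reduce its error follows the idea of multi-stage relaxation \cite{Zhang}. Our clustering step is the elementary approximation algorithm for cluster vertex deletion (see \cite{HKMN}), and our final linear program is modeled on CLIME \cite{CLL}.

\section{Theoretical results}\label{sec:theory}
\subsection{Clustered precision matrices that vary in time}
Throughout, $p\geq2$, $\kappa\geq2$ and $0<\beta\leq1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Let $(\mathcal F_t)$ be a filtration. We observe
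\begin{equation}\label{eq:model}
X_t=R_t\,\Theta_t^{-1/2}u_t,\qquad t=1,\dots,n.
\end{equation}
Here $u_t$ is uniform on the unit sphere of $\R^p$, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The positive definite matrix $\Theta_t$ is $\mathcal F_{t-1}$-measurable. The radii $R_t>0$ are arbitrary random variables. The model contains Gaussian and multivariate $t$ observations whose precision matrices are deterministic, independent, or functions of past data. We write $\Sigma_t=\Theta_t^{-1}$.

For $a,b\in\R^n$, put $\langle a,b\rangle_n=n^{-1}\sum_ta_tb_t$ and $|a|_n=\langle a,a\rangle_n^{1/2}$. We impose the following conditions almost surely.
\begin{enumerate}[label=(\roman*)]
\item For every $t$, $\tr\Sigma_t=p$ and $\Theta_t\in\cK:=\{A=A^\top:\kappa^{-1}I\preceq A\preceq\kappa I\}$.
\item There are nonrandom, nonzero symmetric matrices $B_1,\dots,B_K$, with entries in $\{0,\pm1\}$ and disjoint supports, such that
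\[
\Theta_t=\sum_{k=1}^K\theta_k(t)B_k\qquad\text{for every }t.
\]
\item The $2K+1$ vectors $0,\pm\theta_1,\dots,\pm\theta_K\in\R^n$ are at mutual distance at least $\beta$ in $|\cdot|_n$.
\end{enumerate}
The scale of $\Theta_t$ can be absorbed into $R_t$, so (i) can be arranged whenever the condition numbers are at most $\kappa$. The support of $B_k$ is a \emph{cluster}, and its \emph{size} is its number of ordered pairs $(i,j)$. As in a SLOPE pattern, a cluster may contain both signs. As in \cite{HL}, but unlike \cite{source}, the diagonal is clustered too. The \emph{graph} consists of the off-diagonal pairs that lie in some cluster. Condition (iii) involves only averages over time.

Let $\cI=\{1,\dots,p\}^2$. An \emph{array} $H=(H_t)_{t\leq n}$ of $p\times p$ matrices is also viewed as an $n\times p^2$ matrix. Its column $H_e\in\R^n$ is the \emph{trajectory} of the entry $e\in\cI$. We use
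\[
\langle H,H'\rangle=\sum_{e\in\cI}\langle H_e,H'_e\rangle_n,
\qquad
\|H\|^2=\langle H,H\rangle=\frac1n\sum_{t=1}^n\|H_t\|_F^2 .
\]

\begin{example}\label{ex:pool}
(Pooling) Let $B$ be the adjacency matrix of $p/3$ disjoint paths with three vertices each. Let the data be Gaussian with $\Theta_t=\gamma(I+\xi_tB/4)$, where the $\xi_t$ are independent uniform signs and the constant $\gamma$ enforces $\tr\Sigma_t=p$. Conditions (i)--(iii) hold with $K=\kappa=2$ and $\beta=1/4$, and both clusters have size at least $p$.

The law of $X_t$ is invariant under changing the signs of all middle vertices. The population minimizers of the Gaussian loss and of the $t$-loss are unique (see \cite{KT} for the latter), so both vanish on every true edge. The two ends of a path have the same nonzero covariance for both values of $\xi_t$. Hence the edges of the GSLOPE target are exactly the $p/3$ pairs of ends, and none of them is a true edge.
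\end{example}

\subsection{Precision estimation}
We apply the Gaussian loss to normalized observations:
\[
S_t=\frac{p\,X_tX_t^\top}{\|X_t\|_2^2},\qquad
\cL(T)=\frac1n\sum_{t=1}^n\big\{\tr(S_tT_t)-\log\det T_t\big\}.
\]
The tuning constants are
\begin{equation}\label{eq:tuning}
\varepsilon=2^{-14}\beta^6\kappa^{-8},\qquad \sigma=3\kappa^2,\qquad s_0=\sigma^2/\varepsilon^2 .
\end{equation}
With $\|M\|_1$ denoting the sum of the absolute entries of $M$, define
\begin{align}
\Omega(H)&=\min_{W,M}\left\{\tfrac12\big(\tr W+\sigma^2\tr M+\varepsilon^2\|M\|_1\big):
\begin{pmatrix}W&n^{-1/2}H\\ n^{-1/2}H^\top&M\end{pmatrix}\succeq0\right\},\label{eq:omega}\\
\Pen(H)&=\Omega(H)+\varepsilon\sum_{e\in\cI}\max_t|H_{t,e}|.\notag
\end{align}
This penalty is large enough to dominate the noise (Lemma~\ref{lem:noise}). Yet a trajectory shared by $D$ entries costs only about $\sqrt D+\varepsilon D$, up to factors depending on $\kappa$, while its squared norm is at least $\beta^2D$. Large clusters are therefore cheap, however irregular their trajectories are.

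The estimator alternates two steps. Here $\one_G\in\R^{\cI}$ is the indicator of $G\subset\cI$.
\begin{description}
\item[$\operatorname{Cluster}(T)$.] Join $e,f\in\cI$ if $|T_e-T_f|_n<\beta/2$. While this graph contains an induced path on three vertices, delete those three vertices. The remainder is a disjoint union of cliques. Return the family $\Pi$ of cliques with at least $s_0$ elements.
\item[$\operatorname{Fit}(\Pi)$.] Minimize, to within an additive error of $1$, the convex function
\begin{equation}\label{eq:fit}
\cL(T)+2\Pen\Big(T-\sum_{G\in\Pi}a_G\one_G^\top\Big)
\end{equation}
over $T\in\cK^n$ and $a_G\in[-\kappa,\kappa]^n$. Return $T$.
\end{description}
Starting from $\hT^{(0)}_t=I$, set
\[
\hT^{(r+1)}=\operatorname{Fit}\big(\operatorname{Cluster}(\hT^{(r)})\big),
\qquad \hT=\hT^{(\lceil\log_2p\rceil)} .
\]
Problem \eqref{eq:fit} is a log-determinant program with linear matrix inequalities of order at most $n+p^2$. Thus $\hT$ can be computed in time polynomial in $n$, $p$ and $\kappa/\beta$. Its only tuning inputs are $\kappa$ and $\beta$.

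\begin{theorem}\label{thm:risk}
There is an absolute constant $C$ such that, under (i)--(iii) and for $n\geq(\kappa/\beta)^C\log p$,
\[
\E\left[\frac1n\sum_{t=1}^n\|\hT_t-\Theta_t\|_F^2\right]\leq(\kappa/\beta)^C\,K .
\]
\end{theorem}

There is no restriction here on the number or the sizes of the clusters. For comparison, $\|\Theta_t\|_F^2\geq p/\kappa^2$. The proof shows that each round halves the squared error until it reaches order $K$.

\subsection{Pattern recovery}
An error of order $K$ still allows some entries to be misplaced. Given a lower bound $s$ on the cluster sizes, we remove these mistakes one row at a time.

Call $e\in\cI$ \emph{popular} if $|\hT_e-\hT_f|_n\leq2\varepsilon$ for at least $s/4$ entries $f$. Define the dictionary $\cD=\{\pm\hT_e:e\text{ is popular}\}$, and put
\[
d=\kappa^2/\beta^2,\qquad\rho=27d\kappa^3\varepsilon .
\]
For each row $i$, find trajectories $T_{ij}=\sum_{g\in\cD}w_{j,g}\,g$, $j=1,\dots,p$, such that
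\begin{equation}\label{eq:lp}
\sum_{j,g}|w_{j,g}|\leq d,\qquad
\max_{h\in\cD}\ \max_{l\leq p}\Big|\Big\langle h,\ \sum_{j}T_{ij}S_{jl}-\delta_{il}\Big\rangle_n\Big|\leq\rho .
\end{equation}
Products of trajectories are taken coordinatewise, and the Kronecker symbol $\delta_{il}$ is viewed as a constant trajectory. This is a linear feasibility problem of polynomial size.

Declare an entry $e$ to be zero if $|T_e|_n<\beta/2$. Place two other entries $e,f$ in the same cluster, with relative sign $\pm$, if $|T_e\mp T_f|_n<\beta/2$. Let $\widehat V$ be the resulting linear space of matrices, and refit each observation separately:
\begin{equation}\label{eq:refit}
\widetilde\Theta_t=\underset{A\in\widehat V\cap\cK}{\operatorname{argmin}}\ \big\{\tr(S_tA)-\log\det A\big\}.
\end{equation}
If any of these steps is infeasible or inconsistent, the output is arbitrary. The \emph{oracle estimator} $\Theta_t^{\mathrm{or}}$ is defined by \eqref{eq:refit} with $V_0=\operatorname{span}(B_1,\dots,B_K)$ in place of $\widehat V$.

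\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ with the following property. Assume (i)--(iii), let every cluster have size at least $s$, and let $n\geq(\kappa/\beta)^C\log p$. With probability at least
\[
1-p^{-2}-(\kappa/\beta)^C\,K/s,
\]
the procedure recovers $B_1,\dots,B_K$ up to their order and overall signs. On this event it recovers the graph, and $\widetilde\Theta_t=\Theta_t^{\mathrm{or}}$ for all $t$. Moreover, for each $t$,
\begin{equation}\label{eq:oracle}
\E\|\Theta^{\mathrm{or}}_t-\Theta_t\|_F^2\leq32\kappa^8K,\qquad
\E\max_{e\in\cI}|\Theta^{\mathrm{or}}_{t,e}-\Theta_{t,e}|^2\leq32\kappa^8K/s .
\end{equation}
\end{theorem}

In Example~\ref{ex:pool}, the true graph is therefore recovered from $C\log p$ observations with probability $1-O(1/p)$.

\begin{remark}
The SLOPE pattern of $\Theta_t$ also records the signs of its entries and the order of their magnitudes. Suppose that at a given time $t$ the numbers $0,|\theta_1(t)|,\dots,|\theta_K(t)|$ differ pairwise by at least $\eta$. Any matrix in $V_0$ whose entrywise error is below $\eta/2$ then has the same pattern as $\Theta_t$. By \eqref{eq:oracle} and Markov's inequality, requiring $\widetilde\Theta_t$ to have this pattern adds at most $128\kappa^8K/(s\eta^2)$ to the failure probability.
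\end{remark}

\begin{remark}
Condition (iii) is used only pathwise. If it holds on an event $\mathcal S$ rather than almost surely, Theorem~\ref{thm:risk} bounds the loss multiplied by the indicator of $\mathcal S$. Likewise, Theorem~\ref{thm:exact} bounds the probability that $\mathcal S$ occurs and recovery fails.
\end{remark}

\subsection{Approximate clusters}
A single convex fit gives a guarantee without exact ties or separation.

\begin{proposition}\label{prop:approx}
Assume only (i). Use any $\varepsilon\in(0,1/2]$ in the penalty, let $n\geq(\kappa/\varepsilon)^C\log p$, and put $\overline\Theta=\operatorname{Fit}(\emptyset)$. With probability at least $1-p^{-2}$,
\[
\|\overline\Theta-\Theta\|^2\leq\kappa^4\|T-\Theta\|^2+18\kappa^3\varepsilon m+56\kappa^7L/\varepsilon
\]
simultaneously for all $T\in\cK^n$ of the form in (ii), where $L$ is the number of clusters of $T$ and $m$ is their total size.
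\end{proposition}

The term $\|T-\Theta\|^2$ plays the role of the clustering error of \cite{source}, applied here to the true matrices. If $\kappa$ is fixed, $m=O(p)$, $L=o(p)$ and $n/\log p\to\infty$, then a slowly decreasing $\varepsilon$ makes the other two terms $o(p)$.

\subsection{Lower bounds}
In the next theorem, each worst case is taken over independent Gaussian observations whose deterministic matrices $\Theta_t$ satisfy (i)--(iii) with $\kappa=2$. The estimators are arbitrary.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item \emph{(Cluster size.)} Let $s\geq2$ be an integer, $p=3s$ and $\beta=1/(30s)$. Over models with at most six clusters, each of size at least $s$, every estimator of the graph has worst-case error probability at least $1/2-Ce^{-cn}$.
\item \emph{(Sample size.)} Let $p\geq C$ be even, $\beta\leq1/2$ and $n\leq(\log p)/(4\beta^2)$. Over models with two clusters of size $p$, every estimator of the graph has worst-case error probability at least $1/2$.
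\item \emph{(Risk.)} Let $K\geq2$, let $s\geq2$ be even, and let $p=(K-1)s$, $\beta\leq1/4$ and $n\geq C\log K$. There are $K$ clusters of size at least $s$ for which every estimator, even one that knows the clusters, has worst-case average squared Frobenius risk at least $cK$.
\end{enumerate}
\end{theorem}

Part (a) has no counterpart for a constant precision matrix, whose graph is always identifiable. It comes from two different representations of one quartic form as a sum of three squares. Parts (b) and (c) use standard testing arguments; compare \cite{WWR}.

\section{Conclusion}\label{sec:conclusion}
For i.i.d.\ data in fixed dimension, equal edge strengths improve the constant in a root-$n$ error. For time-varying data they can replace repeated observations. With bounded condition numbers and separated trajectories, order $\log p$ observations suffice to estimate all the matrices with the oracle order of average risk. If the clusters are large, the same observations identify them exactly.

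Several questions remain open. The exponent $C$ produced by our proofs is large, and the semidefinite programs are too big for routine use; we have not run numerical experiments. We do not know whether the factor $K$ in the cluster size required by Theorem~\ref{thm:exact} is necessary. Finally, our exact results need a clustered diagonal. It would be useful to know whether the off-diagonal clusters can be recovered efficiently when every diagonal entry follows its own trajectory.

\begin{thebibliography}{99}\small
\bibitem{AHHK} A.~Anandkumar, D.~Hsu, F.~Huang and S.~M.~Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.
\bibitem{Asg} L.~\'Asgeirsson. \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2.~Ordnung mit konstanten Koeffizienten. \emph{Math. Ann.}, 113, 1937.
\bibitem{BMP} F.~Bach, J.~Mairal and J.~Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
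\bibitem{BR} Q.~Berthet and P.~Rigollet. Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.}, 41, 2013.
\bibitem{BM} S.~Bonhomme and E.~Manresa. Grouped patterns of heterogeneity in panel data. \emph{Econometrica}, 83, 2015.
\bibitem{CLL} T.~Cai, W.~Liu and X.~Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106, 2011.
\bibitem{DDDK} Y.~Dagan, C.~Daskalakis, N.~Dikkala and A.~V.~Kandiros. Learning Ising models from one or multiple samples. \emph{STOC}, 2021.
\bibitem{DWW} P.~Danaher, P.~Wang and D.~M.~Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{J. R. Stat. Soc. B}, 76, 2014.
\bibitem{dAsp} A.~d'Aspremont, L.~El Ghaoui, M.~I.~Jordan and G.~R.~G.~Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.}, 49, 2007.
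\bibitem{Feng} L.~Feng. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944, 2026.
\bibitem{FD} M.~Finegold and M.~Drton. Robust graphical modeling of gene networks using classical and alternative $t$-distributions. \emph{Ann. Appl. Stat.}, 5, 2011.
\bibitem{GKNW} P.~Graczyk, B.~Ko{\l}odziejek, H.~Nakashima and M.~Wilczy\'nski. From graphical Lasso to atomic norms: high-dimensional pattern recovery. Preprint, 2025.
\bibitem{source} I.~Hejn\'y, G.~Bonaccolto, P.~Kremer, S.~Paterlini, M.~Bogdan and J.~Wallin. Asymptotic theory for graphical SLOPE: precision estimation and pattern convergence. arXiv:2604.12771, 2026.
\bibitem{HL} S.~H{\o}jsgaard and S.~L.~Lauritzen. Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Stat. Soc. B}, 70, 2008.
\bibitem{HS} J.~Honorio and D.~Samaras. Multi-task learning of Gaussian graphical models. \emph{ICML}, 2010.
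\bibitem{HKMN} F.~H\"uffner, C.~Komusiewicz, H.~Moser and R.~Niedermeier. Fixed-parameter algorithms for cluster vertex deletion. \emph{Theory Comput. Syst.}, 47, 2010.
\bibitem{KT} J.~T.~Kent and D.~E.~Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.}, 19, 1991.
\bibitem{KX} M.~Kolar and E.~P.~Xing. Estimating networks with jumps. \emph{Electron. J. Stat.}, 6, 2012.
\bibitem{MM} K.~V.~Mardia and R.~J.~Marshall. Maximum likelihood estimation of models for residual covariance in spatial regression. \emph{Biometrika}, 71, 1984.
\bibitem{PS} C.~Peng and X.~Shen. Dynamic elliptical graph factor models via Riemannian optimization with geodesic temporal regularization. arXiv:2605.18316, 2026.
\bibitem{TAJ} N.~Tran, O.~Abramenko and A.~Jung. On the sample complexity of graphical model selection from non-stationary samples. arXiv:1701.04724.
\bibitem{Wain} M.~J.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
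\bibitem{WWR} W.~Wang, M.~J.~Wainwright and K.~Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{ISIT}, 2010.
\bibitem{ZZH} Q.~Zhang, Y.~Zheng and J.~Honorio. Meta learning for support recovery in high-dimensional precision matrix estimation. \emph{ICML}, 2021.
\bibitem{Zhang} T.~Zhang. Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{ZLW} S.~Zhou, J.~Lafferty and L.~Wasserman. Time varying undirected graphs. \emph{Mach. Learn.}, 80, 2010.
\end{thebibliography}

\appendix
\section{Appendix}\label{sec:appendix}
We write $N_t=S_t-\Sigma_t$ for the noise and $\E_{t-1}$ for expectation given $\mathcal F_{t-1}$. On $\cK$, the Hessian of $-\log\det$ has eigenvalues in $[\kappa^{-2},\kappa^2]$. Hence, for $T\in\cK^n$,
\begin{equation}\label{eq:curv}
\frac{\|T-\Theta\|^2}{2\kappa^2}\leq\cL(T)-\cL(\Theta)-\langle N,T-\Theta\rangle\leq\frac{\kappa^2\|T-\Theta\|^2}{2}.
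\end{equation}
The same inequalities hold for each time separately. All entries of matrices in $\cK$ are bounded by $\kappa$ in absolute value, and $\|T-\Theta\|^2\leq p\kappa^2$ for $T\in\cK^n$.

\subsection{Properties of the penalty}
\begin{lemma}\label{lem:pen}
The function $\Pen$ is convex, even and subadditive. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $a\in[-\kappa,\kappa]^n$ and $v\in\{0,\pm1\}^{\cI}$ has $D$ nonzero entries, then $\Pen(av^\top)\leq\kappa\varepsilon(s_0+3D)$.
\item If $P$ is the orthogonal projection of $\R^{\cI}$ that averages over the cells of a partition of $\cI$, then $\Pen(HP)\leq\Pen(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sums and convex combinations of feasible block matrices in \eqref{eq:omega} are feasible for the corresponding arrays. Conjugation by $\operatorname{diag}(I,-I)$ replaces $H$ by $-H$. This gives the first assertion.

For (a), take $W=\lambda aa^\top/n$ and $M=vv^\top/\lambda$, and optimize over $\lambda>0$. This yields $\Omega(av^\top)\leq|a|_n(\sigma^2D+\varepsilon^2D^2)^{1/2}$. Therefore $\Pen(av^\top)\leq\kappa(\sigma\sqrt D+2\varepsilon D)$. Finally, $\sigma\sqrt D=\varepsilon\sqrt{s_0D}\leq\varepsilon(s_0+D)$.

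For (b), conjugation by $\operatorname{diag}(I,P)$ replaces $(H,M)$ by $(HP,PMP)$. Since $P$ is an orthogonal projection, $\tr(PMP)\leq\tr M$. Since it is doubly stochastic, $\|PMP\|_1\leq\|M\|_1$, and the second term of $\Pen$ does not increase either.
\end{proof}

\subsection{Bounds on the noise}
This subsection uses only condition (i).

\begin{lemma}\label{lem:moments}
For every nonrandom $p\times p$ matrix $A$ with $\|A\|_F\leq1$,
\[
\E_{t-1}\big[\tr(N_tA)^2\big]\leq8\kappa^4,\qquad |\E_{t-1}\tr(N_tA)|\leq4\kappa^3/\sqrt p .
\]
Conditionally on $\mathcal F_{t-1}$, each entry of $N_t$ has sub-exponential norm at most $C\kappa^2$.
\end{lemma}

\begin{proof}
We drop the index $t$ and may assume that $A$ is symmetric. By \eqref{eq:model},
\[
\tr(NA)=\frac{p\,u^\top Qu}{u^\top\Sigma u},\qquad
Q=\Sigma^{1/2}A\Sigma^{1/2}-\frac{\tr(\Sigma A)}p\,\Sigma .
\]
Condition (i) gives $\tr Q=0$, $u^\top\Sigma u\geq1/\kappa$ and $\|\Sigma\|_F^2\leq\kappa p$. The last inequality implies $\|Q\|_F\leq2\kappa$.

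For any symmetric traceless matrix $Z$, we have $\E[u^\top Zu]=0$ and $\E(u^\top Zu)^2=2\|Z\|_F^2/(p(p+2))$. Taking $Z=Q$ gives $\E(p\,u^\top Qu)^2\leq8\kappa^2$, which proves the first bound. Taking $Z=\Sigma-I$ gives $\E(u^\top\Sigma u-1)^2\leq2\kappa/p$. By Cauchy--Schwarz,
\[
|\E\tr(NA)|=\Big|\E\Big[p\,u^\top Qu\ \frac{1-u^\top\Sigma u}{u^\top\Sigma u}\Big]\Big|
\leq\kappa\sqrt{8\kappa^2}\sqrt{2\kappa/p}\leq\frac{4\kappa^3}{\sqrt p}.
\]
Finally, $|S_{ij}|\leq\kappa|Y_iY_j|$ with $Y=\sqrt p\,\Sigma^{1/2}u$, and each $Y_i$ has sub-Gaussian norm at most $C\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\varepsilon\in(0,1/2]$ and $n\geq(\kappa/\varepsilon)^C\log p$. There are a decomposition $N=N'+N''$ and an event $\mathcal E$ of probability at least $1-p^{-2}$ on which
\begin{align}
&|\langle N,H\rangle|\leq\Pen(H)&&\text{for every array }H,\label{eq:dual}\\
&|N'_e|_n\leq4\kappa^2,\qquad \frac1n\sum_t|N''_{t,e}|\leq\varepsilon&&\text{for all }e\in\cI,\label{eq:cols}\\
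&|\langle\Theta_f\Theta_{f'},N_e\rangle_n|\leq\varepsilon+4\kappa^5/\sqrt p&&\text{for all }e,f,f'\in\cI.\label{eq:orth}
\end{align}
\end{lemma}

\begin{proof}
We use the martingale Bernstein inequality \cite[Theorem 2.19]{Wain} in the following form. If $(\zeta_t)$ is adapted and its conditional sub-exponential norms are at most $b$, then
\[
\Prob\Big(\Big|\frac1n\sum_t(\zeta_t-\E_{t-1}\zeta_t)\Big|>x\Big)\leq2e^{-cnx^2/b^2},\qquad0<x\leq b.
\]
Let $N'_{t,e}=N_{t,e}\one\{|N_{t,e}|\leq\tau\}$ with $\tau=C_1\kappa^2\log(\kappa/\varepsilon)$. By Lemma~\ref{lem:moments}, a large absolute constant $C_1$ ensures $(\E_{t-1}(N''_{t,e})^2)^{1/2}\leq\varepsilon^2/(4\sigma)$. Since $\E_{t-1}N_{t,e}^2\leq\sigma^2$, it follows that
\begin{equation}\label{eq:trunc}
\big|\E_{t-1}[N'_{t,e}N'_{t,f}]-\E_{t-1}[N_{t,e}N_{t,f}]\big|\leq\varepsilon^2/2,
\qquad\E_{t-1}|N''_{t,e}|\leq\varepsilon/2 .
\end{equation}
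Apply Bernstein's inequality with $x=\varepsilon^2/2$ and $b=C\tau^2$ to the at most $3p^6$ sequences
\[
N'_{t,e}N'_{t,f},\qquad|N''_{t,e}|,\qquad\Theta_{t,f}\Theta_{t,f'}N_{t,e}.
\]
Let $\mathcal E$ be the event that all these deviations are at most $x$. Its probability is at least $1-p^{-2}$ once $n\geq C\tau^4\varepsilon^{-4}\log p$, which our assumption on $n$ guarantees.

On $\mathcal E$, inequality \eqref{eq:orth} follows from the predictability of $\Theta_t$ and the bound on the mean in Lemma~\ref{lem:moments}. The second part of \eqref{eq:cols} follows from \eqref{eq:trunc}. Next, define $\Gamma_{ef}=n^{-1}\sum_t\E_{t-1}[N_{t,e}N_{t,f}]$. Lemma~\ref{lem:moments} gives $\Gamma\preceq\sigma^2I$. By \eqref{eq:trunc}, the Gram matrix $\widehat\Gamma=n^{-1}N'^\top N'$ satisfies $|\widehat\Gamma_{ef}-\Gamma_{ef}|\leq\varepsilon^2$ on $\mathcal E$. Its diagonal gives the first part of \eqref{eq:cols}.

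To prove \eqref{eq:dual}, take a feasible block matrix in \eqref{eq:omega}. Multiply it by $(I,\,-n^{-1/2}N')$ on the left and by the transpose on the right, and take the trace. The result is nonnegative, so
\[
2\langle N',H\rangle\leq\tr W+\tr(\widehat\Gamma M)\leq\tr W+\sigma^2\tr M+\varepsilon^2\|M\|_1 .
\]
Thus $\langle N',H\rangle\leq\Omega(H)$. By \eqref{eq:cols}, $\langle N'',H\rangle\leq\varepsilon\sum_e\max_t|H_{t,e}|$. Add the two bounds and apply the result to $\pm H$.
\end{proof}

\subsection{Proofs for precision estimation}
Put $K'=2K+1$, $\theta_0=0$ and $\theta_{-k}=-\theta_k$. For $k\geq1$, let $G^*_{\pm k}=\{e:(B_k)_e=\pm1\}$, and let $G_0^*$ contain all remaining entries. Then $\Theta=\sum_{l=-K}^K\theta_l\one_{G_l^*}^\top$. Let $P$ be the projection that averages over the nonempty sets $G_l^*$. It is nonrandom and has rank at most $K'$, so Lemma~\ref{lem:moments} gives
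\begin{equation}\label{eq:NP}
\E\|NP\|^2\leq8\kappa^4K'.
\end{equation}
The next lemma holds for all input arrays at once. This allows every round to use the same data.

\begin{lemma}\label{lem:step}
Assume (i)--(iii) and \eqref{eq:tuning}. On $\mathcal E$, for every array $T$, the array $T^+=\operatorname{Fit}(\operatorname{Cluster}(T))$ satisfies
\[
\|T^+-\Theta\|^2\leq\tfrac12\|T-\Theta\|^2+4\kappa^4\|NP\|^2+64\kappa^3\varepsilon s_0K'+4\kappa^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} (The clustering step.) Call $e$ \emph{bad} if $|T_e-\Theta_e|_n\geq\beta/4$, and \emph{good} otherwise. The number $b$ of bad entries satisfies
\begin{equation}\label{eq:bad}
b\leq16\|T-\Theta\|^2/\beta^2 .
\end{equation}
By (iii), two good entries are joined if and only if they lie in the same $G_l^*$. Each deleted path therefore contains a bad entry, and at most $2b$ good entries are deleted. The surviving good entries of $G_l^*$ lie in a single clique, and different indices $l$ give different cliques.

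For $|l|\leq K$, let $G_l$ be this clique if it exists and belongs to $\Pi=\operatorname{Cluster}(T)$. Otherwise let $G_l=\emptyset$. The other members of $\Pi$ consist of bad entries, so there are at most $b/s_0$ of them. Label them $G_l$ with new indices $l>K$, and set $G_l^*=\emptyset$ and $\theta_l=0$ for those indices. There are at most $K'+b/s_0$ indices in total.

We count the contributions to $\sum_l|G_l\triangle G_l^*|$. A bad entry contributes at most $2$, and a deleted good entry contributes $1$. A surviving good entry contributes $1$ if its clique was discarded as too small, and $0$ otherwise. There are at most $K's_0$ entries of the former kind. Hence
\[
\sum_l|G_l\triangle G_l^*|\leq4b+K's_0 .
\]
By Lemma~\ref{lem:pen}, for any vectors $a_l\in[-\kappa,\kappa]^n$,
\begin{equation}\label{eq:edit}
\Pen\Big(\sum_la_l(\one_{G_l}-\one_{G_l^*})^\top\Big)\leq\omega:=\kappa\varepsilon(13b+4K's_0).
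\end{equation}

\textbf{Step 2:} (The convex step.) Let $\hat a_l$ be the fitted vectors in \eqref{eq:fit}, with $\hat a_l=0$ if $G_l=\emptyset$. Put $\widehat A=\sum_l\hat a_l\one_{G_l}^\top$ and $\Delta=T^+-\Theta$. The array $\Theta$ with the vectors $\theta_l$ is feasible in \eqref{eq:fit}. By \eqref{eq:edit}, its objective value is at most $\cL(\Theta)+2\omega$. Therefore \eqref{eq:curv} gives
\begin{equation}\label{eq:basic}
\frac{\|\Delta\|^2}{2\kappa^2}\leq-\langle N,\Delta\rangle-2\Pen(T^+-\widehat A)+2\omega+1 .
\end{equation}
Let $H=T^+-\sum_l\hat a_l\one_{G_l^*}^\top$. Again by \eqref{eq:edit}, $\Pen(H)\leq\Pen(T^+-\widehat A)+\omega$. At each time, $\Delta-H$ is constant on every $G_l^*$, so $\Delta(I-P)=H(I-P)$. Using \eqref{eq:dual} and Lemma~\ref{lem:pen}(b),
\[
-\langle N,\Delta\rangle=-\langle NP,\Delta\rangle-\langle N,H\rangle+\langle N,HP\rangle
\leq\|NP\|\,\|\Delta\|+2\Pen(H).
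\]
Substituting into \eqref{eq:basic} yields $\|\Delta\|^2/(2\kappa^2)\leq\|NP\|\,\|\Delta\|+4\omega+1$. Since $\|NP\|\,\|\Delta\|\leq\|\Delta\|^2/(4\kappa^2)+\kappa^2\|NP\|^2$, we obtain
\[
\|\Delta\|^2\leq4\kappa^4\|NP\|^2+16\kappa^2\omega+4\kappa^2 .
\]
By \eqref{eq:bad}, the part of $16\kappa^2\omega$ that involves $b$ is at most $3328\,\kappa^3\varepsilon\beta^{-2}\|T-\Theta\|^2$. This coefficient is below $1/2$ by \eqref{eq:tuning}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Since $\kappa/\beta\geq2$, both $\kappa/\varepsilon$ and $s_0$ are bounded by absolute powers of $\kappa/\beta$. In particular, Lemma~\ref{lem:noise} applies. The initial squared error is at most $p\kappa^2$. After $\lceil\log_2p\rceil$ applications of Lemma~\ref{lem:step}, we have on $\mathcal E$
\[
\|\hT-\Theta\|^2\leq9\kappa^2+8\kappa^4\|NP\|^2+128\kappa^3\varepsilon s_0K'.
\]
The complement of $\mathcal E$ contributes at most $p\kappa^2\cdot p^{-2}$ to the risk. Taking expectations and using \eqref{eq:NP} completes the proof.
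\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We have $\cL(\overline\Theta)+2\Pen(\overline\Theta)\leq\cL(T)+2\Pen(T)+1$. On $\mathcal E$, inequality \eqref{eq:dual} gives $\langle N,T-\overline\Theta\rangle\leq\Pen(T)+\Pen(\overline\Theta)$. Together with both sides of \eqref{eq:curv}, this yields
\[
\frac{\|\overline\Theta-\Theta\|^2}{2\kappa^2}\leq\frac{\kappa^2}2\|T-\Theta\|^2+3\Pen(T)+1 .
\]
Lemma~\ref{lem:pen} holds for every $\varepsilon>0$ with $s_0=9\kappa^4/\varepsilon^2$. It gives $\Pen(T)\leq9\kappa^5L/\varepsilon+3\kappa\varepsilon m$, and the claim follows.
\end{proof}

\subsection{Proof for pattern recovery}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The probability bound is trivial unless $s>(\kappa/\beta)^C$. Since $p^2\geq s$, we may therefore assume $4\kappa^5/\sqrt p\leq\varepsilon$. We work on the event
\[
\mathcal E\cap\{\|\hT-\Theta\|^2<\varepsilon^2s/4\}.
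\]
By Theorem~\ref{thm:risk} and Markov's inequality, it has the stated probability after increasing $C$.

\textbf{Step 1:} (The dictionary.) Call $e$ \emph{accurate} if $|\hT_e-\Theta_e|_n\leq\varepsilon$. Fewer than $s/4$ entries are inaccurate. For each $k\geq1$, one of $G_k^*$ and $G_{-k}^*$ has at least $s/2$ elements. More than $s/4$ of them are accurate, and each of those is popular. Hence both $\theta_k$ and $-\theta_k$ lie within $\varepsilon$ of an element of $\cD$.

Conversely, the estimated trajectory of a popular entry is within $2\varepsilon$ of that of an accurate entry. Thus each $g\in\cD$ lies within $3\varepsilon$ of some $g^*\in\{\pm\Theta_f:f\in\cI\}$. All these trajectories are bounded coordinatewise by $\kappa$. For $g,h\in\cD$, it follows that $|gh-g^*h^*|_n\leq6\kappa\varepsilon$ and $\|gh-g^*h^*\|_\infty\leq2\kappa^2$. Apply \eqref{eq:orth} to $g^*h^*$, and apply \eqref{eq:cols} to the difference. This gives
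\begin{equation}\label{eq:dict}
|\langle gh,N_e\rangle_n|\leq2\varepsilon+24\kappa^3\varepsilon+2\kappa^2\varepsilon\leq26\kappa^3\varepsilon
\qquad(g,h\in\cD,\ e\in\cI).
\end{equation}

\textbf{Step 2:} (Feasibility.) Fix a row $i$. Since $\sum_j|\Theta_{ij}|_n^2\leq\kappa^2$, condition (iii) shows that at most $d$ of its trajectories are nonzero. For each of them, choose $T^\circ_{ij}\in\cD$ within $\varepsilon$ of $\Theta_{ij}$. Set $T_{ij}^\circ=0$ for all other $j$. Because $\Theta_t\Sigma_t=I$,
\[
\Big\langle h,\sum_jT^\circ_{ij}S_{jl}-\delta_{il}\Big\rangle_n
=\Big\langle h,\sum_j(T^\circ_{ij}-\Theta_{ij})\Sigma_{jl}\Big\rangle_n+\sum_j\langle hT_{ij}^\circ,N_{jl}\rangle_n .
\]
The columns of $\Sigma_t$ have norm at most $\kappa$, so the first term is at most $\kappa^2\sqrt d\,\varepsilon$ in absolute value. By \eqref{eq:dict}, the second is at most $26d\kappa^3\varepsilon$. These bounds sum to at most $\rho$, so $T^\circ$ solves \eqref{eq:lp}.

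\textbf{Step 3:} (Every solution is accurate.) Let $T$ be any solution of \eqref{eq:lp}, and put $U_j=T_{ij}-T_{ij}^\circ$. Then $U_j=\sum_gw'_{j,g}\,g$ with $\sum_{j,g}|w'_{j,g}|\leq2d$. Subtracting the constraints for $T$ and $T^\circ$, and using \eqref{eq:dict}, we get for all $h\in\cD$ and $l\leq p$
\[
\Big|\Big\langle h,\sum_jU_j\Sigma_{jl}\Big\rangle_n\Big|\leq2\rho+2d\cdot26\kappa^3\varepsilon\leq4\rho .
\]
Multiply by $w'_{l,h}$ and sum over $l$ and $h$. Since $\Sigma_t\succeq I/\kappa$,
\[
\frac1\kappa\sum_j|U_j|_n^2\leq\sum_l\Big\langle U_l,\sum_jU_j\Sigma_{jl}\Big\rangle_n\leq8d\rho .
\]
By \eqref{eq:tuning}, $8\kappa d\rho=216\cdot2^{-14}\beta^2<\beta^2/64$. Therefore $|T_{ij}-\Theta_{ij}|_n\leq\beta/8+\varepsilon<\beta/4$ for all $i,j$. By (iii), every comparison with the threshold $\beta/2$ is then correct. The clusters and their relative signs are recovered, so $\widehat V=V_0$.

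\textbf{Step 4:} (The oracle.) This step does not use the event above. Let $P_0$ be the orthogonal projection onto $V_0$, and put $\Delta_t=\Theta_t^{\mathrm{or}}-\Theta_t\in V_0$. The single-time version of \eqref{eq:curv} gives
\[
\frac{\|\Delta_t\|_F^2}{2\kappa^2}\leq-\tr(N_t\Delta_t)\leq\|P_0N_t\|_F\,\|\Delta_t\|_F .
\]
By Lemma~\ref{lem:moments}, $\E\|\Delta_t\|_F^2\leq4\kappa^4\cdot8\kappa^4K$. Each nonzero magnitude in $\Delta_t$ occurs at least $s$ times, so $s\max_e|\Delta_{t,e}|^2\leq\|\Delta_t\|_F^2$. This proves \eqref{eq:oracle}.
\end{proof}

\subsection{Proofs of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\textbf{Step 1:} (Two equal mixtures.) We compare spherical averages, in the spirit of \'Asgeirsson's mean value theorem \cite{Asg}. For $y\in\R^3$, let
\[
q^0(y)=\big(y_3^2,\ y_3(y_1+y_2),\ y_1^2+y_2^2\big),\qquad
q^1(y)=\big(y_3^2+2y_1y_2,\ y_3(y_1-y_2),\ y_1^2-y_2^2\big).
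\]
Expanding the squares shows that $\|q^0(y)\|_2=\|q^1(y)\|_2\leq\|y\|_2^2$. For a unit vector $v\in\R^3$, the quadratic forms $v^\top q^j(y)$, $j=0,1$, have matrices
\[
M^0(v)=\begin{pmatrix}v_3&0&v_2/2\\0&v_3&v_2/2\\v_2/2&v_2/2&v_1\end{pmatrix},\qquad
M^1(v)=\begin{pmatrix}v_3&v_1&v_2/2\\v_1&-v_3&-v_2/2\\v_2/2&-v_2/2&v_1\end{pmatrix}.
\]
Both have operator norm at most $1$. Divide the variables into three blocks of size $s$. Let $J\in\R^{p\times3}$ have the block indicators, divided by $\sqrt s$, as its columns. Define
\[
\Lambda^j(v)=I+\tfrac14JM^j(v)J^\top .
\]
Its eigenvalues lie in $[3/4,5/4]$, and all but three of them equal $1$.

Under hypothesis $j$, draw $v^{(1)},\dots,v^{(n)}$ independently, with density proportional to $\det\Lambda^j(v)^{-1/2}$ on the sphere. Then draw $X_t\sim\mathcal N(0,\Lambda^j(v^{(t)})^{-1})$ independently. The density of $X_t$ is proportional to
\[
e^{-\|x\|_2^2/2}\int_{\mathbb S^2}\exp\big(-v^\top q^j(J^\top x)/8\big)\,dv .
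\]
The integral depends only on $\|q^j(J^\top x)\|_2$. Thus the data have the same law under both hypotheses.

\textbf{Step 2:} (Membership in the model.) Set $\Theta_t=\gamma_t\Lambda^j(v^{(t)})$, where $\gamma_t=p^{-1}\tr\Lambda^j(v^{(t)})^{-1}\in[4/5,4/3]$. Then \eqref{eq:model} and (i) hold with $\kappa=2$. Up to sign, each nonzero entry of $\Lambda^j(v)$ is one of the six functions
\[
\frac{v_1}{4s},\quad\frac{v_2}{8s},\quad\frac{v_3}{4s},\quad1+\frac{v_1}{4s},\quad1+\frac{v_3}{4s},\quad1-\frac{v_3}{4s}.
\]
Each function that occurs does so in at least $s$ positions. This gives (ii) with the required sizes.

Consider two distinct functions among these six, their negatives and zero. Their difference is either at least $3/4$ in absolute value, or a linear form in $v$ with coefficient vector of norm at least $1/(8s)$. Hence (iii) holds with $\beta=\frac45\cdot\frac1{8s}\cdot\frac13=\frac1{30s}$ on the event
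\[
\frac1n\sum_tv^{(t)}v^{(t)\top}\succeq I/9 .
\]
The density of $v^{(t)}$ relative to the uniform law is at least $(3/5)^{3/2}$, so $\E[v^{(t)}v^{(t)\top}]\succeq0.15\,I$. By Hoeffding's inequality, the displayed event has probability at least $1-Ce^{-cn}$.

On this event, the first two blocks have no edges between them under $j=0$ and are completely joined under $j=1$. A graph estimator therefore yields a test of $j$. By Step 1, every test errs with probability at least $1/2$ under one of the hypotheses. Subtracting $Ce^{-cn}$ and conditioning on $(v^{(t)})_{t\leq n}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $B$ be the adjacency matrix of a perfect matching, and let $X_t\sim\mathcal N(0,I+\beta B)$. Then $\Theta_t=(I-\beta B)/(1-\beta^2)$ satisfies (i)--(iii), with two clusters of size $p$. The Kullback--Leibler divergence of one observation from $\mathcal N(0,I)$ is $-\frac p4\log(1-\beta^2)\leq p\beta^2/3$. There are at least $(p/2)!$ matchings, and $\log((p/2)!)\geq\frac p4\log p$ for large $p$. By Fano's inequality, the average probability of recovery is at most
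\[
\frac{np\beta^2/3+\log2}{(p/4)\log p}\leq\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $B_1,\dots,B_{K-1}$ be the adjacency matrices of vertex-disjoint matchings with $s/2$ edges each, and let $B_K=I$. For signs $\xi_k(t)$ and numbers $h_t\in(0,1/2]$, let $X_t\sim\mathcal N(0,\Sigma_t)$ with
\[
\Sigma_t=I+h_t\sum_{k<K}\xi_k(t)B_k,\qquad
\Theta_t=\frac{I-h_t\sum_{k<K}\xi_k(t)B_k}{1-h_t^2}.
\]
Conditions (i) and (ii) hold. At the first $\lceil n/2\rceil$ times, take $h_t=1/2$, and fix sign sequences whose pairwise normalized inner products over these times lie in $[-1/2,1/2]$. Such sequences exist for $n\geq C\log K$ by Hoeffding's inequality. All squared distances in (iii) are then at least $2/9$, whatever the later signs are.

At the remaining times, take $h_t=1/(2\sqrt s)$ and independent uniform signs. The sign $\xi_k(t)$ affects only the coordinates of $X_t$ covered by the $k$th matching. The divergence between its two possible values is $sh_t^2/(1-h_t^2)<1/2$. By Pinsker's inequality, every guess of this sign is wrong with probability at least $1/4$.

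Given an estimator of $\Theta_t$, guess $\xi_k(t)$ from the sign of its inner product with $-B_k$. A wrong guess forces a squared error of at least $sh_t^2=1/4$ on the support of $B_k$. The average Bayes risk is therefore at least $\frac{\lfloor n/2\rfloor}{n}\cdot\frac{K-1}{16}\geq cK$.
\end{proof}

\end{document}
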